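\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Minimax Regret of Learning Transmission Mode Selection in D2D Networks with a Token Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the token model of Yuan et al., in which a user equipment (UE) holds at most $K$ tokens and decides which traffic is worth a D2D transmission. Traffic is independent across slots, and benefits and costs are bounded. The optimal thresholds depend on the probabilities $p$ and $q$ of earning and spending a token, which the UE has to learn. In this paper, we determine the cost of learning them. Measured against the optimal long-run average utility, the minimax regret over $T$ slots of a UE that starts without tokens is $\Theta(K\log(1+\sqrt T/K)+\sqrt T/K)$, for all $K$ and $T$ and with absolute constants. Thus the coefficient of $\sqrt T$ decreases as the state space grows. The lower bound needs only two traffic types and one unknown parameter. The upper bound allows any number of types and any $p,q$. It extends to an unknown traffic distribution, with a constant depending only on the probability of the most beneficial type. Its main step is to show that thresholds computed from parameters with relative error $\varepsilon$ lose only an $O(\varepsilon/K+K\varepsilon^2)$ fraction of the average utility.
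\end{abstract}

\section{Introduction}
Device-to-device (D2D) communication relies on users who spend their own energy on other users' traffic. A token system rewards them: a UE earns a token when it provides D2D service and pays one when it receives service \cite{xu}. In \cite{yuan}, Yuan et al.\ modeled a UE with $N$ traffic types and at most $K$ tokens as a Markov decision process (MDP). They proved that each type should use D2D mode once the token holding reaches a threshold, and that the thresholds are ordered by benefit. Computing them requires two environmental factors: the probability $p$ that an offer of service meets a request, and the probability $q$ that a request is accepted. The analysis in \cite{yuan} takes both as known and suggests that they could otherwise be learned. In \cite{mast}, a related relaying policy is selected from estimated parameters and evaluated by simulation. This leaves the question of how much utility a learning UE must lose.

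The closest guarantees come from reinforcement learning in queues. General regret bounds grow with the number of states and the diameter of the MDP \cite{jaksch}. In \cite{anselmi}, the number of states was removed from the leading term for a birth and death model of speed control. In \cite{cohen}, regret was studied for a fixed single-class queue. The token MDP itself is a slotted version of multi-class admission control \cite{miller}, with queue length $K-k$ when $k$ tokens are held. For admission control with buffer $K$, $N$ classes and unknown arrival rates, Weber, Bu\v{s}i\'c and Zhu \cite{weber} obtained regret $O(K\log T+\sqrt{NT\log T})$. Their continuous-time model also allows several servers and holding costs, which the token model does not have. Both \cite{anselmi} and \cite{weber} obtain a $\sqrt T$ term that does not grow with the buffer.

In this paper, we show that in the token model this term actually shrinks with $K$, and we find the exact order of the regret. For independent traffic with a known distribution, bounded utilities and the long-run average criterion, the minimax regret from an empty start is within absolute constant factors of
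\begin{equation}\label{eq:psi}
\Psi(K,T)=K\log\Big(1+\frac{\sqrt T}{K}\Big)+\frac{\sqrt T}{K}.
\end{equation}
For example, when $K\approx T^{1/4}$ the regret is of order $T^{1/4}\log T$, whereas the bound of \cite{weber} exceeds $\sqrt T$. No learning method, including Q-learning, can improve on \eqref{eq:psi} by more than a constant factor. The upper bound rests on a quantitative form of the threshold structure of \cite{yuan}. A relative error of order $1/K^2$ moves each threshold by at most one, and this raises the slope of the optimal utility by only $O(1/K)$. Our algorithm follows the estimate-then-optimize approach of \cite{mast}, with geometrically growing epochs as in \cite{jaksch,weber}.

Section II describes the model and Section III formulates the learning problem. Section IV bounds the loss caused by inexact parameters. Sections V and VI prove the upper and lower bounds. Section VII gives a small example, and Section VIII concludes.

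\section{System Model}
\subsection{Network Model}
We use the single-UE model of \cite{yuan}. In each slot the UE has type $s_i$ with probability $w_i>0$, $0\le i\le N$, independently of other slots. Type $s_0$ means that it is idle. Serving traffic of type $s_i$, $i\ge1$, in D2D mode gives benefit $b_i$, where $0<b_1<\dots<b_N$. Cellular mode gives zero, and serving another UE costs $c$.

Write $r_i=b_i-c$ for the net benefit. If $r_N\le0$, there is nothing to gain. We therefore choose the unit of utility so that
\[
0\le c\le1,\qquad 0<r_N\le1 .
\]

\subsection{Token System}
The UE holds $k_t\in\{0,\dots,K\}$ tokens after slot $t$, where $K\ge1$ and $k_0=0$. When idle with fewer than $K$ tokens, it may \emph{offer} service. The offer succeeds with probability $p\in(0,1)$, in which case the UE pays $c$ and earns a token. When it has traffic and a token, it may \emph{request} service. The request succeeds with probability $q\in(0,1)$, in which case the UE obtains the benefit and spends a token. All trials are independent. We write $\lambda=pw_0$.

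\section{Problem Formulation}
In this section, we define the regret and put the optimality equation in a convenient form. Throughout, $C$ denotes an absolute constant that may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when $X\lesssim Y\lesssim X$. The indicator function is $I(\cdot)$.

\subsection{Learning Policies and Regret}
A learning policy knows $K$, $c$, the benefits and the $w_i$, but not $p$ or $q$. It observes its types and the outcomes of its own offers and requests, and it may randomize. Let $U_T$ be its total utility in $T$ slots.

Let $g^*$ be the optimal long-run average utility when $p,q$ are known. In terms of the discounted value $V^*$ of \cite{yuan}, it equals $\lim_{\beta\to1}(1-\beta)V^*$. As in \cite{jaksch,weber}, the regret is
\[
R_T=Tg^*-\E U_T .
\]
The minimax regret $R^*(K,T)$ is the infimum over learning policies of the supremum of $R_T$ over all models of Section II with cap $K$.

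\subsection{Demand Curves and Cutoff Policies}
A \emph{demand curve} is a nonincreasing right-continuous function $m$ on $[0,1]$ with $m(0)>0=m(1)$. We associate with it the convex function $H(x)=\int_x^1m$. The curve of the UE is
\begin{equation}\label{eq:m}
m(x)=\frac q\lambda\,Q(x),\qquad Q(x)=\sum_{i\ge1:\,r_i>x}w_i ,
\end{equation}
so that $\lambda H(x)=q\sum_{i\ge1}w_i(r_i-x)^+$.

A \emph{cutoff policy} is a vector $y_1\ge\dots\ge y_K\ge0$ with $m(y_1)>0$. It offers whenever possible, and with $k\ge1$ tokens it requests for type $s_i$ exactly when $r_i>y_k$. It is thus a policy with ordered thresholds as in \cite{yuan}. We always set $y_0=1$ and $y_{K+1}=0$.

The stationary law $\pi$ of the holding satisfies $\pi_{k-1}=m(y_k)\pi_k$. The average utility is $\lambda G(y;m)$, where
\begin{equation}\label{eq:G}
\begin{split}
G(y;m)&=\sum_{k=1}^K\pi_k\{H(y_k)+y_km(y_k)\}\\
&=\sum_{k=0}^K\pi_k\{H(y_k)+y_{k+1}\}.
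\end{split}
\end{equation}

\subsection{Optimality Equation}
The next lemma is the standard average-reward optimality equation for admission control \cite{miller,weber}, with the consequences that we need.

\begin{lemma}\label{lem:opt}
For each demand curve there are a unique $\gamma=\gamma_K(m)$ and unique $1=x_0>x_1>\dots>x_{K+1}=0$ with
\begin{equation}\label{eq:opt}
x_{k+1}+H(x_k)=\gamma,\qquad 0\le k\le K .
\end{equation}
They have the following properties.
\begin{itemize}
\item[(a)] $x$ is a cutoff policy and $G(x;m)=\gamma=\max_yG(y;m)$.
\item[(b)] If $\tilde m\le am$ with $a\ge1$, then $\gamma(\tilde m)\le a\gamma(m)$.
\item[(c)] $\gamma_K\le\min\{1,m(0)\}$, and $\gamma_K\le(1+1/L)\gamma_L$ for every cap $L\ge1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Extend $H$ to negative arguments with slope $-m(0)$, and iterate $f=\gamma-H$ from $x_0=1$. Let $\bar r=\sup\{x:m(x)>0\}$. The value $x_{K+1}$ is continuous and strictly increasing in $\gamma$. It is negative at $\gamma=0$ and equals $\bar r$ at $\gamma=\bar r$. Hence it vanishes at a unique $\gamma\in(0,\bar r)$. The sequence strictly decreases because $x_2<x_1=\gamma<\bar r$ and $f$ strictly increases below $\bar r$.

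Equation \eqref{eq:G} gives $G(x;m)=\gamma$. Take any $z_1,\dots,z_K\in[0,1]$, with $z_0=1$ and $z_{K+1}=0$. By convexity, $H(y_k)+y_km(y_k)\le H(z_k)+z_km(y_k)$. Averaging as in \eqref{eq:G} yields
\begin{equation}\label{eq:dual}
G(y;m)\le\max_{0\le k\le K}\{H(z_k)+z_{k+1}\}.
\end{equation}
The choice $z=x$ proves (a), and the same choice for the curve $\tilde m$ proves (b). A constant $z_k=\zeta$ gives $\gamma_K\le\zeta+H(\zeta)$. Taking $\zeta=1$ and $\zeta=0$ proves the first part of (c). Averaging over the $L$ optimal cutoffs $\zeta$ for cap $L$ proves the second.
\end{IEEEproof}

Any policy can be viewed as choosing a plan $\alpha\in\{0,1\}^{N+1}$ before it sees the type of a slot. Here $\alpha_i=1$ means that it will offer ($i=0$) or request ($i\ge1$) if the type is $s_i$. With $k$ tokens, define the \emph{loss} of the plan as
\begin{equation}\label{eq:gap}
\begin{split}
\Gamma={}&\lambda(1-\alpha_0)x_{k+1}\\
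&+q\sum_{i\ge1}w_i\{(r_i-x_k)^+-\alpha_i(r_i-x_k)\}.
\end{split}
\end{equation}
Every term is nonnegative, and the policy $x$ has zero loss. Let $h(k)=\sum_{j=1}^k(x_j+c)$. By \eqref{eq:opt}, the expected utility of the slot plus the expected change of $h$ equals $\lambda\gamma-\Gamma$. Consequently $g^*=\lambda\gamma$ and
\begin{equation}\label{eq:reg}
R_T=\E\sum_{t=1}^T\Gamma_t+\E h(k_T).
\end{equation}
In particular, a UE that knows $p,q$ can keep its regret at most $2K$ for all $T$.

\section{Sensitivity of the Optimal Policy}
In this section, we bound the utility lost by optimizing for an inexact demand curve. Let $\pi$ be the stationary law of the optimal policy $x$, and put $d_k=x_k-x_{k+1}$. Subtracting consecutive equations in \eqref{eq:opt} gives
\begin{equation}\label{eq:d}
d_k=\int_{x_k}^{x_{k-1}}m,\qquad m(x_{k-1})\le\frac{d_k}{d_{k-1}}\le m(x_k)
\end{equation}
for $1\le k\le K$. Note also that $\sum_{k=1}^Kd_k=x_1=\gamma$.

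We first show that the cutoffs are closely spaced at the holdings where the UE spends its time.

\begin{lemma}\label{lem:space}
$\pi_0d_1\le\gamma/K^2$ and $\sum_{k=2}^K\pi_kd_k\le4\gamma/K$.
\end{lemma}
\begin{IEEEproof}
For $1\le k\le K$ let $A_k=\pi_kd_k$ and $B_k=\pi_{k-1}d_k$. By \eqref{eq:d} and $\pi_{k-1}=m(x_k)\pi_k$, the sequence $A_k$ is nonincreasing and $B_k$ is nondecreasing. The Cauchy--Schwarz inequality bounds both $\sum_k\sqrt{A_k}$ and $\sum_k\sqrt{B_k}$ by $\sqrt\gamma$. Hence $A_K,B_1\le\gamma/K^2$. In the same way, for $1\le k<K$,
\[
K\sqrt{\min\{A_k,B_{k+1}\}}\le\sum_{i\le k}\sqrt{A_i}+\sum_{i>k}\sqrt{B_i}\le\sqrt{2\gamma}.
\]
So this minimum is at most $J=2\gamma/K^2$.

For $2\le k<K$, \eqref{eq:d} gives $d_k^2\le d_{k-1}d_{k+1}$, that is, $A_k^2\le\pi_kd_{k-1}B_{k+1}$. Therefore $A_k\le J+\sqrt{J\pi_kd_{k-1}}$, and this also holds for $k=K$. Summing over $k\ge2$ and using Cauchy--Schwarz again gives at most $KJ+\sqrt{J\gamma}\le4\gamma/K$.
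\end{IEEEproof}

The first assertion of the next lemma is a monotonicity property of a known kind \cite{cil}, which is also observed numerically in \cite{yuan}. The second limits how far the cutoffs move. An accent on a symbol indicates the curve to which it belongs.

\begin{lemma}[Interlacing]\label{lem:inter}
If $m\le\tilde m$, then $x_k\le\tilde x_k$ for all $k$. If also $\tilde m\le(1+\eta)m$ with $\eta=1/(2K^2)$, then $\tilde x_k\le x_{k-1}$ for $1\le k\le K$.
\end{lemma}
\begin{IEEEproof}
The maps $f=\gamma-H$ and $\tilde f=\tilde\gamma-\tilde H$ are concave and nondecreasing. Their difference $D=\tilde f-f$ is continuous and nondecreasing. Put $\xi_k=\tilde x_k-x_k$. Then $\xi_0=\xi_{K+1}=0$ and
\begin{equation}\label{eq:xi}
\xi_{k+1}=D(x_k)+\tilde f(\tilde x_k)-\tilde f(x_k).
\end{equation}
If $\xi_k\ge0>\xi_{k+1}$, then $D(x_j)<0$ for all $j\ge k$. By \eqref{eq:xi} all later $\xi_j$ are then negative, contradicting $\xi_{K+1}=0$. This proves the first assertion.

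Now $D(1)=\xi_1\ge0$, and $D(x_K)\le0$ by \eqref{eq:xi}. Choose $z\in[x_K,1]$ with $D(z)=0$. Since $0\le\tilde m-m\le\eta m$,
\begin{equation}\label{eq:D}
|D(v)|\le\eta|f(v)-f(z)|\le\eta|\tilde f(v)-\tilde f(z)|
\end{equation}
for all $v\in[0,1]$. There are two cases.

Case 1: $\tilde m(z)>1$. We claim that $D(x_k)\ge-d_k/K$ for $1\le k\le K$. Let $j\ge1$ be the smallest index with $x_j\le z$. The claim is clear for $k<j$. Since $m\ge1/(1+\eta)$ on $[0,z]$, we have $d_i\le(1+\eta)d_{i+1}$ for $j\le i<K$. Also $f(z)\le x_j$. So for $k\ge j$, \eqref{eq:D} gives
\[
-D(x_k)\le\eta\sum_{i=j}^kd_i\le\eta K(1+\eta)^Kd_k\le d_k/K .
\]
Put $\theta_k=\min\{1,\xi_k/d_{k-1}\}$. By concavity of $f$,
\begin{align*}
\tilde x_{k+1}&\ge f(x_k+\theta_kd_{k-1})+D(x_k)\\
&\ge x_{k+1}+(\theta_k-1/K)d_k .
\end{align*}
Thus $\theta_{k+1}\ge\theta_k-1/K$. As $\theta_{K+1}=0$, we get $\theta_k<1$, and so $\tilde x_k<x_{k-1}$, for $k\ge2$. The case $k=1$ is trivial.

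Case 2: $\tilde m(z)\le1$. We claim that $D(\tilde x_k)\le\tilde d_{k+1}/K$ for $0\le k<K$. This is clear if $\tilde x_k\le z$. Otherwise let $j\in[k,K]$ be the largest index with $\tilde x_j>z$, and write
\[
\tilde f(\tilde x_k)-\tilde f(z)=\sum_{i=k+1}^j\tilde d_i+\{\tilde f(\tilde x_j)-\tilde f(z)\}.
\]
Since $\tilde m\le1$ on $[z,1]$, the terms of the sum are nonincreasing and the last term is at most $\tilde d_j$. If $j=k$, the last term is at most $\tilde d_{k+1}$ because $z\ge\tilde x_{k+1}$. In either event the total is at most $(K+1)\tilde d_{k+1}$, and \eqref{eq:D} proves the claim.

We now show by induction that $\xi_k\le(k/K)\tilde d_k$ for $0\le k\le K$. It holds for $k=0$. If it holds for some $k<K$, concavity of $\tilde f$ gives
\begin{align*}
x_{k+1}&\ge\tilde f\big(\tilde x_k-\tfrac kK\tilde d_k\big)-D(\tilde x_k)\\
&\ge\tilde x_{k+1}-\tfrac{k+1}K\tilde d_{k+1}.
\end{align*}
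Hence $x_k\ge\tilde x_k-\tilde d_k=\tilde x_{k+1}$ for all $k\le K$.
\end{IEEEproof}

Call two curves \emph{$\varepsilon$-close} if $e^{-\varepsilon}\hat m\le m\le e^\varepsilon\hat m$.

\begin{theorem}[Loss from inexact parameters]\label{thm:robust}
If $m$ and $\hat m$ are $\varepsilon$-close, then the policy $\hat x$ given by Lemma \ref{lem:opt} for $\hat m$ satisfies
\[
\gamma(m)-G(\hat x;m)\lesssim\Big(\frac\varepsilon K+K\varepsilon^2\Big)\gamma(m).
\]
\end{theorem}
\begin{IEEEproof}
Write $\phi(\varepsilon)=\varepsilon/K+K\varepsilon^2$. We may assume $\varepsilon\le1$, since $G\ge0$. For any curve $m$, with optimal policy $x$ and stationary law $\pi$, define the affine function
\[
\ell_m(\tilde m)=\gamma(m)+\sum_{k=0}^K\pi_k(\tilde H-H)(x_k).
\]
The proof has three parts. The first two compare $\ell_m$ with the utility of a fixed policy and with the optimal utility, for arbitrary curves. The third combines them.

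1) Let $m,\tilde m$ be $\varepsilon$-close, and let $\pi^\circ$ be the stationary law of $x$ under $\tilde m$. By \eqref{eq:G} and \eqref{eq:opt},
\[
G(x;\tilde m)=\gamma(m)+\sum_k\pi^\circ_k(\tilde H-H)(x_k).
\]
We have $|(\tilde H-H)(x_k)|\le(e^\varepsilon-1)\gamma(m)$. Moreover $|\log(\pi^\circ_k/\pi_k)|\le2K\varepsilon$, so $\|\pi^\circ-\pi\|_1\le\min\{2,e^{2K\varepsilon}-1\}\lesssim K\varepsilon$. Therefore
\begin{equation}\label{eq:fixed}
|G(x;\tilde m)-\ell_m(\tilde m)|\lesssim K\varepsilon^2\gamma(m).
\end{equation}

2) Let $m\le\tilde m\le(1+\delta)m$ with $\delta\le7$. We prove that
\begin{equation}\label{eq:tangent}
\begin{split}
\gamma(\tilde m)&\le\ell_m(\tilde m)+C\phi(\delta)\gamma(m),\\
\gamma(m)&\le\ell_{\tilde m}(m)+C\phi(\delta)\gamma(m).
\end{split}
\end{equation}
For $t\in[0,1]$ let $m^t=m+t(\tilde m-m)$, with optimal policy $x^t$ and stationary law $\pi^t$. Put $\Delta=\tilde H-H$ and $\nu(t)=\sum_k\pi^t_k\Delta(x^t_k)$. The function $t\mapsto\gamma(m^t)$ is Lipschitz by Lemma \ref{lem:opt}(b). By \eqref{eq:fixed},
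\[
\gamma(m^u)\ge\gamma(m^t)+(u-t)\nu(t)-o(|u-t|)
\]
as $u\to t$ from either side. So its derivative is $\nu(t)$ almost everywhere.

Take $t<u$ with $\delta(u-t)\le\eta$, so that Lemma \ref{lem:inter} applies to $m^t$ and $m^u$. Let $P^t_k=\sum_{i\le k}\pi^t_i$. Since $\Delta$ is nonincreasing and $x^u\ge x^t$, summation by parts gives
\begin{equation}\label{eq:nu}
\begin{split}
\nu(u)-\nu(t)&\le\sum_k(\pi^u_k-\pi^t_k)\Delta(x^u_k)\\
&=\sum_{k=1}^K(P^t_{k-1}-P^u_{k-1})\Delta_k ,
\end{split}
\end{equation}
where $\Delta_k=\Delta(x^u_k)-\Delta(x^u_{k-1})$. By \eqref{eq:d}, $0\le\Delta_k\le\delta d^u_k$, and also $\Delta_1\le\Delta(x^t_1)\le\delta d^t_1$.

Interlacing gives $m^u(x^u_k)\ge m^t(x^t_{k-1})$, so the ratio $\pi^u_k/\pi^t_{k-1}$ is nonincreasing in $k\ge1$. It follows that $P^t_{k-1}\le P^u_k$. Indeed, if the ratio at $k$ is at least one we sum over the indices up to $k$, and otherwise over those above $k$. Thus $P^t_{k-1}-P^u_{k-1}\le\pi^u_k$. For $k=1$ we use the bound $\pi^t_0$ instead. By \eqref{eq:nu} and Lemma \ref{lem:space},
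\[
\nu(u)-\nu(t)\le\delta\pi^t_0d^t_1+\delta\sum_{k\ge2}\pi^u_kd^u_k\le\frac{5\delta\gamma(\tilde m)}K .
\]
Any subinterval of $[0,1]$ splits into at most $1+2K^2\delta$ such steps. Hence $\nu(u)-\nu(t)\le C\phi(\delta)\gamma(m)$ for all $t<u$. Comparing $\gamma(\tilde m)-\gamma(m)=\int_0^1\nu$ with $\nu(0)$ and with $\nu(1)$ proves \eqref{eq:tangent}.

3) Return to $m$ and $\hat m$. Put $m_\pm=e^{\pm\varepsilon}m$ and $\bar m=(m_++m_-)/2=(\cosh\varepsilon)m$. Then $m_-\le\hat m\le m_+$, and each of these two pairs is within a factor $1+7\varepsilon$. All their values $\gamma$ are comparable by Lemma \ref{lem:opt}(b). Up to an additive error $C\phi(\varepsilon)\gamma(m)$ in each inequality,
\begin{align*}
\gamma(m)&\le\ell_m(\bar m)\le\tfrac12\{\gamma(m_+)+\gamma(m_-)\}\\
&\le\ell_{\hat m}(\bar m)\le\ell_{\hat m}(m)\le G(\hat x;m).
\end{align*}
The five steps use, in order, $\bar m\ge m$, \eqref{eq:fixed}, \eqref{eq:tangent}, $\cosh\varepsilon-1\le\varepsilon^2$, and \eqref{eq:fixed} again.
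\end{IEEEproof}

\begin{remark}
A direct perturbation of \eqref{eq:G} bounds the relative loss only by $O(\varepsilon)$. Theorem \ref{thm:robust} gains a factor $K$ once $\varepsilon\le1/K^2$. It needs no separation between the benefits, and its constant does not depend on $N$.
\end{remark}

\section{Learning Policy for a Single UE}
In this section, we turn Theorem \ref{thm:robust} into a regret bound. Algorithm \ref{alg} counts its epochs in spent tokens, so it adapts to small $p$ and $q$. It also restricts itself to a cap $L\le K$ that grows with the accuracy of its estimates. It does not use $T$.

\begin{algorithm}[t]
\caption{\textbf{Learning with a Growing Cap}}
\label{alg}
\textbf{Initialize:} Use cap $1$ and cutoff $0$ until $16$ tokens have been spent.\\
\textbf{Loop} for $n=16,64,256,\dots$\textbf{:}
\begin{itemize}
\item[1] Let $\hat p$ be $n$ divided by the number of offers up to the $n$th successful one. Define $\hat q$ from the requests in the same way. Put $\hat m=\hat qQ/(\hat pw_0)$.
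\item[2] Solve \eqref{eq:opt} for $\hat m$ with cap $L=\min\{K,\sqrt n\}$.
\item[3] Use the resulting cutoffs, with cap $L$, until $4n$ tokens have been spent in total.
\end{itemize}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
In every model of Section II, Algorithm \ref{alg} has $R_T\lesssim\Psi(K,T)$ for all $T\ge1$.
\end{theorem}
\begin{IEEEproof}
When epoch $n$ begins, $n$ tokens have been spent and at least $n$ have been earned, so the estimates exist. We bound their error, then the regret of one epoch, and then the sum.

1) The ratio $Z=p/\hat p$ is the mean of $n$ independent copies of $pY$, where $Y$ is geometric with mean $1/p$. We have $\E(pY)^j\le j!$. Hence $\E Z^{12}\le12!$, and expanding the power gives $\E(Z-1)^8\lesssim n^{-4}$. Also $\Prob(pY\le v)\le v$, so the inequality of arithmetic and geometric means gives $\E Z^{-12}\le(1-12/n)^{-n}\le4^{16}$.

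The error $\varepsilon_p=|\log Z|$ is at most $e^{\varepsilon_p}|Z-1|$. Therefore
\begin{equation}\label{eq:mom}
\E e^{12\varepsilon_p}\lesssim1,\qquad\E\varepsilon_p^4\lesssim n^{-2}.
\end{equation}
The same holds for $\varepsilon_q=|\log(q/\hat q)|$. The curves $m,\hat m$ are $\varepsilon$-close with $\varepsilon=\varepsilon_p+\varepsilon_q$. By H\"older's inequality, any sum $\varepsilon$ of at most three errors obeying \eqref{eq:mom} satisfies
\begin{equation}\label{eq:mom2}
\E\{e^{2\varepsilon}(1+n\varepsilon^2)\}\lesssim1 .
\end{equation}

2) Fix a cutoff policy $y$ with cap $L$. It spends tokens at rate $\lambda\sigma$, where $\sigma(y;m)=\sum_k\pi_km(y_k)=1-\pi_L$. Credit the UE with a net reward $r_i$ for each token spent on $s_i$. Then $U_T$ is the total net reward minus $ck_T$.

Run two copies of $y$ from $k$ and $k-1$ with the same randomness. They obtain the same rewards until either the upper one alone spends or the lower one alone earns, and then they merge. So their net rewards differ by an amount in $[0,1]$. The bias function of this finite ergodic chain therefore has span at most $L$. The same holds if every spent token has reward one. Optional stopping gives, for a bounded stopping time $\tau$ and any initial holding,
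\begin{equation}\label{eq:stop}
\begin{split}
\E\{\text{net reward in $\tau$ slots}\}&\ge\lambda G\,\E\tau-L,\\
\E\{\text{tokens spent in $\tau$ slots}\}&\ge\lambda\sigma\,\E\tau-L .
\end{split}
\end{equation}

We also need a lower bound on $\sigma$. It is nondecreasing in $m$, because $1/\pi_L=\sum_{k=0}^L\prod_{j=k+1}^Lm(y_j)$. Replacing $\hat m$ by $e^{-\varepsilon}\hat m$ reweights the stationary law by $e^{\varepsilon k}$, and $\hat m(\hat x_k)$ is nondecreasing in $k$. Finally, $\sigma\ge G$ since $r_N\le1$. These facts and Lemma \ref{lem:opt}(b) give
\begin{equation}\label{eq:sigma}
\begin{split}
\sigma(\hat x;m)&\ge\sigma(\hat x;e^{-\varepsilon}\hat m)\ge e^{-\varepsilon}\sigma(\hat x;\hat m)\\
&\ge e^{-\varepsilon}\gamma_L(\hat m)\ge e^{-2\varepsilon}\gamma_L(m).
\end{split}
\end{equation}

3) Let $\tau$ be the number of slots of epoch $n$ up to time $T$. At most $3n$ tokens are spent in them. Given the past, \eqref{eq:stop} bounds the expectation of $\tau g^*$ minus the net reward by
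\[
(3n+L)\frac{\{\gamma_K(m)-G(\hat x;m)\}^+}{\sigma(\hat x;m)}+L .
\]
By Lemma \ref{lem:opt}(c), Theorem \ref{thm:robust} for cap $L$, and \eqref{eq:sigma}, this is at most
\[
Cne^{2\varepsilon}\Big\{\frac{I(L<K)}L+\frac\varepsilon L+L\varepsilon^2\Big\}+L .
\]
By \eqref{eq:mom2}, its mean is at most $C(\min\{\sqrt n,K\}+\sqrt n/K)$. Only epochs with $n\le T$ can begin by time $T$, and these bounds sum to at most $C\Psi(K,T)$.

During initialization, $\sigma=m(0)/(1+m(0))\ge\gamma_K/2$, so by \eqref{eq:stop} this stage contributes at most $34$. The remaining term is $ck_T\le\min\{K,\sqrt T\}\lesssim\Psi(K,T)$.
\end{IEEEproof}

Since Theorem \ref{thm:robust} allows errors in the whole curve, the traffic distribution can be learned as well.

\begin{proposition}[Unknown traffic distribution]\label{prop:law}
If $w_0,\dots,w_N$ are also unknown, there is a policy with $R_T\le C(w_N)\Psi(K,T)$, where $C(w_N)$ depends only on $w_N$.
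\end{proposition}
\begin{IEEEproof}
Use $\hat m=\hat q\hat Q/\hat\lambda$ in Algorithm \ref{alg}. Each slot that begins below the current cap earns a token with probability $\lambda$, independently of the past. Define $\hat\lambda$ from these trials as $\hat p$ was defined from offers. Its error obeys \eqref{eq:mom}.

For $x<r_N$, let $\hat Q(x)=(1+n_x)/(n+1)$, where $n_x$ counts the slots among the first $n$ that have traffic with $r_i>x$. Put $\hat Q(x)=0$ for $x\ge r_N$. Let $\varepsilon_Q=\sup_{x<r_N}|\log(\hat Q/Q)|$, and let $B$ count type $s_N$ in those slots. Then
\[
e^{\varepsilon_Q}\le\max\Big\{\frac1{w_N},\frac{n+1}{B+1}\Big\},\quad
\varepsilon_Q\le\frac{e^{\varepsilon_Q}}{w_N}\|\hat Q-Q\|_\infty .
\]
Hoeffding's inequality gives $\Prob(B<nw_N/2)\le e^{-nw_N^2/2}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} gives $\Prob(\sup_x|n_x/n-Q(x)|>v)\le2e^{-2nv^2}$, and $|\hat Q(x)-n_x/n|\le1/n$. So $\varepsilon_Q$ obeys \eqref{eq:mom} with constants depending only on $w_N$. Then \eqref{eq:mom2} holds with such a constant, and the rest of the proof is unchanged.
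\end{IEEEproof}

\section{Lower Bound for All Learning Policies}
In this section, we construct models in which the unknown $q$ determines the threshold of a rare traffic type. We even grant the learner \emph{full feedback}: after every slot it is told whether an offer and a request would have succeeded.

Fix any $c\in[0,1]$. Take $N=2$, $r_2=1$ and
\[
w_2=\frac14,\quad w_1=\frac1{4K},\quad p=\frac1{8w_0},\quad q=\frac u2,
\]
where $w_0=1-w_1-w_2$ and the unknown $u$ satisfies $|u-1|\le1/(2K)$. Then $\lambda=1/8$ and $q\in[1/4,3/4]$. The demand curve equals $u(1+1/K)$ on $[0,r_1)$ and $u$ on $[r_1,1)$. Denote its optimal cutoffs by $x_k(u)$.

We choose $r_1$ so that there is a tie at $u=1$. Let $\kappa=\lceil K/2\rceil$, and define
\[
\frac1d=\sum_{k=0}^K\Big(1+\frac1K\Big)^{(k-\kappa)^+},\qquad r_1=1-\kappa d .
\]
The spacings $d(1+1/K)^{(k-\kappa)^+}$ sum to one and satisfy the identity in \eqref{eq:d} for $u=1$. They therefore solve \eqref{eq:opt}, and
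\begin{equation}\label{eq:tie}
x_\kappa(1)=r_1,\qquad r_1\asymp1-r_1\asymp1 .
\end{equation}

\begin{lemma}\label{lem:move}
In this family, $d_k(u)\asymp1/K$ for $0\le k\le K$. For $u<u'$ and $1\le k\le K$,
\[
x_k(u')-x_k(u)\asymp(u'-u)\,k(K+1-k)/K .
\]
\end{lemma}
\begin{IEEEproof}
On $[0,1)$ every curve of the family lies in $[1/\Lambda,\Lambda]$, where $\Lambda=1+2/K$ and $\Lambda^K\le e^2$. By \eqref{eq:d}, all spacings are within a factor $e^2$ of each other. This proves the first assertion.

Apply \eqref{eq:xi} to $u$ and $u'$. It reads $\xi_{k+1}=D_k+\mu_k\xi_k$, with $\mu_k\in[1/\Lambda,\Lambda]$ and
\[
D_{k-1}-D_k=(u'/u-1)d_k(u)\asymp(u'-u)/K .
\]
Put $\omega_0=1$ and $\omega_k=1/(\mu_1\cdots\mu_k)\asymp1$. Then $\omega_{k-1}\xi_k=\sum_{i<k}\omega_iD_i$, and $\sum_{i=0}^K\omega_iD_i=0$ because $\xi_{K+1}=0$. Hence
\[
\omega_{k-1}\xi_k\sum_{i=0}^K\omega_i=\sum_{0\le i<k\le j\le K}\omega_i\omega_j(D_i-D_j).
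\]
The sum of $j-i$ over this range is $k(K+1-k)(K+1)/2$, which gives the second assertion.
\end{IEEEproof}

For $|v-1|\le1/(4K)$ and $0<\delta\le1/(4K)$, define the window
\[
W=\{1\le k\le K:\ |x_k(v)-r_1|\le a_0K\delta\},
\]
where $a_0>0$ is a small absolute constant. By \eqref{eq:tie} and Lemma \ref{lem:move}, each $k\in W$ has $k\asymp K+1-k\asymp K$, with constants independent of $a_0$ once $a_0$ is small. Thus $x_k(u)\asymp1-x_k(u)\asymp1$ throughout the family. Decreasing $a_0$ if necessary, Lemma \ref{lem:move} also gives
\begin{equation}\label{eq:sep}
x_k(v-\delta)+a_0K\delta\le r_1\le x_k(v+\delta)-a_0K\delta
\end{equation}
for $k\in W$. So the models $v\pm\delta$ call for opposite decisions on type $s_1$ in the whole window. We have $|W|\ge1$ if $v=1$. For any $v$, we have $|W|\gtrsim K^2\delta$ once $K^2\delta$ exceeds an absolute constant.

A learner could try to avoid these decisions by steering its holding away from $W$. The next proof shows that this is also costly, and then applies Le Cam's two-point method \cite{tsybakov}. Let $\rho_u(n)=\E_u\sum_{t=n+1}^{2n}\Gamma_t$ be the expected loss in a block of slots under model $u$.

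\begin{lemma}\label{lem:block}
There is an absolute constant $C_0\ge1$ such that, for $n\ge C_0K^2$, $\delta=1/(10\sqrt n)$ and $|v-1|\le1/(4K)$, every learning policy satisfies
\[
\rho_{v-\delta}(n)+\rho_{v+\delta}(n)\gtrsim|W|\,\delta n/K .
\]
\end{lemma}
\begin{IEEEproof}
1) Work under $u=v-\delta$. For $j\in W$ define
\[
\chi_k=\begin{cases}1-\Lambda^k&0\le k\le j\\ \Lambda^{K+1-k}-1&j<k\le K+1\end{cases}
\]
and $\psi_j(k)=\sum_{i\le k}\chi_i$. Note that $\chi_0=\chi_{K+1}=0$ and $|\chi_k|\le e^2$. With holding $k$ and plan $\alpha$, the expected change of $\psi_j$ is $\lambda$ times
\begin{align*}
&\{\chi_{k+1}-u(1+\alpha_1/K)\chi_k\}\\
&\qquad-(1-\alpha_0)\chi_{k+1}+u(1-\alpha_2)\chi_k .
\end{align*}
Since $u(1+\alpha_1/K)\in[1/\Lambda,\Lambda]$, the term in braces is at most $1-\Lambda$ for $k<j$ and at most $1/\Lambda-1$ for $k>j$. Both values are at most $-2/(3K)$. For $k=j$ the term is at most $C$.

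The second term is positive only if $\alpha_0=0$ and $k<j$, and then $\Gamma\ge\lambda x_j(u)\gtrsim1$ by \eqref{eq:gap}. The third is positive only if $\alpha_2=0$ and $k>j$, and then $\Gamma\ge qw_2(1-x_j(u))\gtrsim1$.

We may assume $W\ne\emptyset$. Let $\psi$ be the average of the $\psi_j$ over $j\in W$. Its expected change in a slot is at most
\[
-\frac1{12K}+C_1\frac{I(k\in W)}{|W|}+C_1\Gamma
\]
for an absolute constant $C_1$. Let $X$ count the slots of the block that begin in $W$. Summing over the block gives
\[
\frac n{12K}\le\frac{C_1X}{|W|}+C_1\sum_{t=n+1}^{2n}\Gamma_t+e^2K+|M| ,
\]
where $M$ is a sum of martingale differences with $\E M^2\le e^4n$.

If $\rho_{v-\delta}(n)\ge n/(384C_1K)$, the lemma holds because $|W|\delta\le1$. Otherwise, by Markov's inequality, the second term exceeds $n/(48K)$ with probability at most $1/8$. For large $C_0$, Chebyshev's inequality gives the same for $e^2K+|M|$. Therefore
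\[
\Prob_{v-\delta}(X\ge2z)\ge\frac34,\qquad z=\frac{|W|n}{48C_1K}.
\]

2) Write $X=X_0+X_1$ according to the value of $\alpha_1$ in the slot. By \eqref{eq:gap} and \eqref{eq:sep}, each slot counted by $X_0$ has loss at least $qw_1a_0K\delta\gtrsim\delta$ in model $v-\delta$. The same holds for $X_1$ in model $v+\delta$. So we are done if $\Prob_{v-\delta}(X_0\ge z)\ge3/8$.

Otherwise $\Prob_{v-\delta}(X_1\ge z)\ge3/8$. Up to slot $2n$, the two models differ only in $2n$ Bernoulli trials, whose means lie in $[1/4,3/4]$ and differ by $\delta$. Their relative entropy is at most $2n\cdot16\delta^2/3<1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Hence $\Prob_{v+\delta}(X_1\ge z)\ge1/8$, which completes the proof.
\end{IEEEproof}

\begin{theorem}[Lower bound]\label{thm:lower}
For all $K,T\ge1$ and every learning policy, even with full feedback, some model in the above family has $R_T\gtrsim\Psi(K,T)$. Consequently,
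\[
R^*(K,T)\asymp K\log\Big(1+\frac{\sqrt T}K\Big)+\frac{\sqrt T}K .
\]
\end{theorem}
\begin{IEEEproof}
Let $R$ be the supremum of $R_T$ over the family. We prove three bounds and then combine them.

1) We first show that $R\gtrsim\min\{\sqrt T,K\}$. Take $u=1$, and run any policy for $n$ slots from an empty holding. Let $Y_i$ count the slots of type $s_i$ in which an offer ($i=0$) or a request ($i\ge1$) would succeed. Then $U_n\le\min\{Y_0,Y_2\}+Y_1$, with $\E Y_0=\E Y_2=n/8$ and $\E Y_1=n/(8K)$. Also $g^*=(1-d)/8$ with $d\le1/(K+1)$.

The difference $Y_0-Y_2$ has second moment $n/4$ and fourth moment at most $7n^2/16$. By H\"older's inequality, $\E|Y_0-Y_2|\ge\sqrt n/6$. Thus
\[
R_n\ge\frac{\sqrt n}{12}-\frac n{4K},
\]
and in addition $R_1\ge g^*\ge1/16$. So every policy has $R_n\gtrsim\min\{\sqrt T,K\}$ for $n=\max\{1,\min\{T,\lfloor K^2/36\rfloor\}\}$.

To pass from $n$ to $T$, let a second UE start empty and run through the last $n$ slots with the same randomness as the learner. It follows $x(1)$ until its holding equals that of the learner, and copies the learner from then on. The holdings cannot move in opposite directions in a slot, so they cannot cross without meeting. The second UE therefore has no greater total loss and no greater final holding. By \eqref{eq:reg}, its regret over $n$ slots is at most the learner's $R_T$.

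2) Next, $R\gtrsim\sqrt T/K$. If $n=\lfloor T/2\rfloor\ge C_0K^2$, this follows from \eqref{eq:reg} and Lemma \ref{lem:block} with $v=1$. Otherwise $\sqrt T/K\lesssim1$, and part 1 suffices.

3) Finally, let $n$ be a power of two with $C_0K^2\le n\le\min\{T/2,a_1K^4\}$, where $a_1$ is a small absolute constant. Then $|W|\gtrsim K^2\delta$ for every $v$, and Lemma \ref{lem:block} gives
\[
\rho_{v-\delta}(n)+\rho_{v+\delta}(n)\gtrsim K\delta^2n\asymp K .
\]
Integrate over $|v-1|\le1/(4K)$. It follows that the mean of $\rho_u(n)$, for $u$ uniform on $|u-1|\le1/(2K)$, is at least a constant times $K$. This distribution of $u$ is the same for all $n$, and the blocks are disjoint. Summing over the blocks in \eqref{eq:reg} gives
\[
R\gtrsim K\big(\log\min\{T/K^2,K^2\}-C\big).
\]

If $T\le K^2$, then $\Psi\le2\sqrt T$ and part 1 suffices. If $T>K^2$, the inequality $K\log(\sqrt T/K^2)\le\sqrt T/K$ shows that
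\[
\Psi\lesssim K+K\log\min\{T/K^2,K^2\}+\sqrt T/K .
\]
The three parts bound the right-hand side by $CR$. Theorem \ref{thm:upper} gives the matching upper bound.
\end{IEEEproof}

\begin{remark}
The proof exhibits three phases. Up to about $K^2$ slots, the UE pays for starting without tokens, even if it knows $q$. Between $K^2$ and $K^4$ slots, the threshold of $s_1$ is uncertain by about $K^2/\sqrt t$ tokens at time $t$, and each doubling of time costs order $K$. After that only a near tie between adjacent thresholds remains, and it costs order $\sqrt T/K$.
\end{remark}

\begin{remark}
For $T\ge2$, the minimum of $\Psi(K,T)$ over $K$ is of order $T^{1/4}\sqrt{\log T}$, reached at $K\asymp T^{1/4}/\sqrt{\log T}$. This is the cap at which learning is easiest. It need not maximize utility, since $g^*$ also depends on $K$.
\end{remark}

\section{Numerical Example}
In this section, we illustrate the tie by an exact calculation. For $K=2$, the construction of Section VI gives $d=2/7$, $r_1=5/7$ and $x(1)=(5/7,3/7)$. The greedy policy serves $s_1$ whenever it has a token, while the reserving policy serves $s_1$ only with two tokens. By \eqref{eq:G},
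\begin{align*}
G_{\mathrm{greedy}}&=\frac{19u(3u+2)}{7(9u^2+6u+4)},\\
G_{\mathrm{reserve}}&=\frac{21u^2+19u}{21u^2+21u+14}.
\end{align*}
Both equal $5/7$ at $u=1$, but their slopes there are $32/133$ and $38/133$. A UE that misjudges the sign of $u-1$ therefore loses about $6\lambda|u-1|/133$ per slot. This is why Theorem \ref{thm:robust} must contain a term linear in $\varepsilon$.

\section{Conclusion}
In this paper, we determined the minimax regret of learning the environmental factors in the token model of \cite{yuan}, up to absolute constants, for every cap and horizon. A growing-cap algorithm attains it, and two traffic types suffice to show that no policy does better in order. The results concern independent traffic and the long-run average criterion. We leave open the corresponding bounds for a fixed discount factor or correlated traffic, and whether the dependence on $w_N$ in Proposition \ref{prop:law} can be removed.

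\end{document}
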